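# The empirical process with random sample size: a proof by first entrance

Claude

*Autonomous unpublished manuscript*

**1. *Introduction.*** An experimenter who samples until the time or the money runs out obtains a random number of observations, and that number may depend on the values observed. One would like to know that statistics based on the empirical distribution function keep their usual limiting distributions. Pyke (9) proved that, for independent uniform observations and sample sizes $N_t$ with $N_t/t\to1$ in probability, the empirical process still converges weakly to the Brownian bridge. The dependence of $N_t$ on the observations is arbitrary. In particular, $N_t$ need not be a stopping time.

The usual way to handle this dependence, which goes back to Anscombe (3) and Rényi (11), is to bound the largest fluctuation of the process over all sample sizes near $t$. (See (4) and (5) for versions of Anscombe's theorem in metric spaces.) Pyke obtained such a bound from a planar Poisson process and the limit theorem for the two-dimensional empirical process. Fernandez (8) simplified the proof and extended the result to sums of independent random functions. Van der Vaart and Wellner ((12), §3·5) treat general Donsker classes by way of the sequential empirical process. The shortest route known to us bounds the largest fluctuation by a maximal inequality for sums in a normed space. One may use Ottaviani's inequality ((12), appendix A·1), or Doob's inequality together with a moment bound for Kolmogorov's statistic.

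This paper proves Pyke's theorem in full with no maximal inequality and no estimate of the largest fluctuation. Weak convergence can be tested on one closed set at a time. If the process lies in that set at some sample size in a given range, then it lies in the set at the *first* such sample size. This is a stopping time, so the later observations form a fresh sample, and Donsker's theorem for fixed sample sizes finishes the proof.

Decomposition according to a first entrance time is a classical device, which underlies the inequalities of Kolmogorov, Lévy and Ottaviani. Here it is applied to the test set itself. The closest ideas known to us are due to Aldous. He showed in (2) that tightness can be verified at stopping times, and in (1) that Anscombe's condition is necessary if convergence is to hold along all asymptotically non-random indices. As we recall it, the latter argument also uses entrance times, and we claim no priority for the reduction as an abstract principle. Our contribution is its use to prove Pyke's theorem directly.

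**2. *The main theorem.*** Let $X_1,X_2,\ldots$ be independent random variables, uniformly distributed on $(0,1)$. Let $N_t$, $t\geqslant0$, be positive-integer-valued random variables on the same probability space, subject only to

$$N_t/t\xrightarrow{p}1\quad\text{as}\quad t\to\infty. \tag{2·1}$$

Write $F_n$ for the empirical distribution function of $X_1,\ldots,X_n$, and for $0\leqslant u\leqslant1$ put

$$S_n(u)=\sum_{i=1}^n\bigl(1_{[X_i\leqslant u]}-u\bigr),\qquad W_n(u)=n^{-1/2}S_n(u)=n^{1/2}[F_n(u)-u].$$

We discard the null event on which two observations coincide. Let $F_n^*$ be the continuous function which agrees with $F_n$ at $0,X_1,\ldots,X_n,1$ and is linear between neighbouring points of this set. Put $W_n^*(u)=n^{1/2}[F_n^*(u)-u]$. The jumps of $F_n$ have size $1/n$, so that, with $\|\cdot\|$ denoting the supremum norm,

$$\|W_n^*-W_n\|\leqslant n^{-1/2}. \tag{2·2}$$

Let $C$ be the space of continuous functions on $[0,1]$, with the metric $\rho(f,g)=\|f-g\|$. Let $D$ be the space of right-continuous functions on $[0,1]$ with left limits, with the Skorokhod topology. Weak convergence depends only on the topology, so we may use the metric

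$$d(f,g)=\inf_\lambda\max\{\|\lambda-\mathrm{id}\|,\ \|f-g\circ\lambda\|\},$$

where $\lambda$ ranges over the increasing homeomorphisms of $[0,1]$. Clearly $d(f,g)\leqslant\|f-g\|$ and $d(f,0)=\|f\|$. The space $D$ is separable, its Borel sets are generated by the coordinate maps, and it induces the uniform topology on $C$ ((6), §12).

Let $W$ be a Brownian bridge, that is, a continuous centred Gaussian process with covariance $\min(u,v)-uv$. We write $\xrightarrow{w}$ for weak convergence of the laws of random elements. Three standard results will be used. The last two hold in any separable metric space, and they apply to a real parameter $t\to\infty$ by passage to sequences.

(a) *Donsker's theorem* ((7); (6), Theorem 14·3). As $n\to\infty$, $W_n\xrightarrow{w}W$ on $(D,d)$.

(b) *The portmanteau theorem* ((6), Theorem 2·1). $Y_t\xrightarrow{w}Y$ if and only if $\limsup_tP[Y_t\in K]\leqslant P[Y\in K]$ for every closed set $K$.

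(c) *Slutsky's lemma* ((6), Theorem 3·1). If $Y_t\xrightarrow{w}Y$ and the distance from $Y_t$ to $Z_t$ tends to $0$ in probability, then $Z_t\xrightarrow{w}Y$.

The only bound we need is an immediate consequence of (a).

COROLLARY 2·1. *The non-increasing function $h(y)=\sup_{n\geqslant1}P[\|W_n\|>y]$ tends to $0$ as $y\to\infty$.*

*Proof.* By (a), the real random variables $\|W_n\|=d(W_n,0)$ converge in law. They are therefore tight. ∎

THEOREM 2·1 (Pyke). *Under (2·1), as $t\to\infty$, $W_{N_t}\xrightarrow{w}W$ on $(D,d)$ and $W_{N_t}^*\xrightarrow{w}W$ on $(C,\rho)$.*

*Proof.* By (2·1) there are, for large $t$, non-random positive integers $r=r_t<s=s_t$ such that

$$r/t\to1,\qquad s/t\to1,\qquad P[r\leqslant N_t\leqslant s]\to1.$$

(Round $t(1-\epsilon_t)$ down and $t(1+\epsilon_t)$ up, where $\epsilon_t>0$ tends to $0$ slowly enough.)

Fix a closed set $K\subset D$. Let $\tau=\tau_t$ be the first $k\in\{r,\ldots,s\}$ for which $W_k\in K$, with $\tau=s$ if there is none. If $r\leqslant N_t\leqslant s$ and $W_{N_t}\in K$, then $W_\tau\in K$. Hence

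$$P[W_{N_t}\in K]\leqslant P[W_\tau\in K]+o(1). \tag{2·3}$$

For $r\leqslant k<s$, the event $[\tau=k]$ depends only on $X_1,\ldots,X_k$. It is thus independent of $S_s-S_k$, which is distributed as $(s-k)^{1/2}W_{s-k}$. So for every $\delta>0$, by Corollary 2·1,

$$P\bigl[\|S_s-S_\tau\|>\delta\sqrt r\,\bigr]=\sum_{k=r}^{s-1}P[\tau=k]\,P\Bigl[\|W_{s-k}\|>\delta\sqrt{\tfrac{r}{s-k}}\,\Bigr]\leqslant h\Bigl(\delta\sqrt{\tfrac{r}{s-r}}\,\Bigr)\to0. \tag{2·4}$$

Since $W_\tau=(s/\tau)^{1/2}W_s-\tau^{-1/2}(S_s-S_\tau)$ and $\|W_s\|$ is bounded in probability, it follows that

$$\|W_\tau-W_s\|\leqslant\bigl[(s/r)^{1/2}-1\bigr]\|W_s\|+r^{-1/2}\|S_s-S_\tau\|\xrightarrow{p}0.$$

Thus $W_\tau\xrightarrow{w}W$ by (a) and (c). Now (2·3) and (b) give

$$\limsup_tP[W_{N_t}\in K]\leqslant\limsup_tP[W_\tau\in K]\leqslant P[W\in K].$$

Although $\tau$ depends on $K$, the two outer terms do not involve $\tau$. The inequality between them holds for every closed $K$, so (b) yields $W_{N_t}\xrightarrow{w}W$ on $(D,d)$.

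Finally, $\|W^*_{N_t}-W_{N_t}\|\leqslant N_t^{-1/2}\xrightarrow{p}0$ by (2·2), so $W^*_{N_t}\xrightarrow{w}W$ on $(D,d)$ by (c). Both $W^*_{N_t}$ and $W$ take their values in $C$, and every closed subset of $(C,\rho)$ has the form $K\cap C$ with $K$ closed in $D$. By (b), the convergence therefore holds on $(C,\rho)$ as well. ∎

*Remark* 1. The route through Ottaviani's inequality also needs Donsker's theorem, Corollary 2·1, the choice of $r$ and $s$, and the change of normalization. In addition, it introduces the maximum of $\|S_k-S_r\|$ over $r\leqslant k\leqslant s$. It bounds the tail of that maximum by a separate lemma, whose proof combines a first passage decomposition with a comparison of two thresholds. In the proof above, the inclusion of events behind (2·3) disposes of $N_t$ before any estimate is made, and all that remains of the lemma is the conditioning in (2·4). The distance from $W_{N_t}$ to a process of fixed sample size is never estimated.

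*Remark* 2. The proof of convergence on $D$ used only that $S_n$ is a sum of $n$ independent, identically distributed random elements of $D$ and that $n^{-1/2}S_n$ converges weakly. It therefore also applies to the weighted metrics proposed at the end of (9), whenever the corresponding theorem for fixed sample sizes holds. Precisely, let $w$ be positive on $(0,1)$, and define quotients by $w$ to be $0$ at the endpoints. Suppose that $W_n/w$ and $W/w$ have paths in $D$ almost surely, and that $W_n/w\xrightarrow{w}W/w$ on $(D,d)$. Replacing $S_n$ by $S_n/w$ throughout shows that, under (2·1), $W_{N_t}/w\xrightarrow{w}W/w$ on $(D,d)$. Extensions to weighted metrics are due to Pyke and Shorack (10); see also (8).
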